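# Restricted steps and the conditioning of the compact limited memory BFGS representation in an adaptive trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region method LMATR of Ahookhosh, Amini, Kimiaei and Peyghami first tries the full quasi-Newton step and restricts it only after a rejection. We ask whether restricting steps damages the compact limited memory BFGS representation on which the method relies. We consider strongly convex objectives with a Lipschitz gradient and condition number $\kappa$, memory $m$, the standard scaling, and exact runs with exactly solved subproblems. If $b$ of the stored steps are restricted, the condition number of the BFGS matrix is at most $(m\kappa+1)^{O(b+1)}$. For $b=0$ it is $O(m^5\kappa^3)$, whereas the usual bounds are exponential in $m$. Conversely, for $m\ge3$ and $\kappa$ above an absolute constant, LMATR itself can generate condition numbers $\kappa^{\Omega(m)}$ and relative Cholesky pivots $\kappa^{-\Omega(m)}$, already in two variables. If also $\kappa\ge m$, the worst condition number with $b$ restricted steps is $\kappa^{\Theta(b+1)}$. We also bound the rounding errors of the two compact evaluation schemes without assuming that the stored steps are linearly independent.

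**Keywords:** Unconstrained optimization, trust-region method, limited memory BFGS, compact representation, condition number, rounding errors.

**MSC(2010):** Primary: 90C53; Secondary: 65K05, 65G50.

## 1. Introduction

Limited memory quasi-Newton methods are a standard tool for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

when $f$ is smooth and $n$ is large. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

**Motivation & history.** Nocedal [11] proposed to build the BFGS matrix $B_k$ and its inverse $H_k$ from the last $m$ pairs $(s_i,y_i)$. Byrd, Nocedal and Schnabel [3] expressed both through matrices of order $m$, one of which is triangular while another is factorized by Cholesky's method. They proved that this factorization exists whenever all $s_i^Ty_i$ are positive. Their representation makes it practical to solve the trust-region subproblem

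$$\text{minimize }\ \varphi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\ \|d\|\le\Delta, \tag{1.2}$$

see Kaufman [7] and Burdakov et al. [2].

Ahookhosh, Amini, Kimiaei and Peyghami [1] combined this representation with a version of the adaptive radius of Shi and Guo [12]. In their method, LMATR, each iteration after the first begins with a radius of at least $\|H_kg_k\|$. The memory therefore contains two kinds of steps: *full* steps $s_i=-H_ig_i$, and *restricted* steps, which are obtained from (1.2) with a smaller radius.

The conditioning of the resulting matrices matters in three places. A bound on $\operatorname{cond}(B_k)$ is the justification given in [1] for the angle condition. The size of $H_k$ affects how often the radius must be reduced. Finally, the Cholesky factorization has to be computed in finite precision.

For strongly convex functions with condition number $\kappa$, Liu and Nocedal [9] bounded $\operatorname{cond}(B_k)$ by a trace and determinant argument. Gower, Goldfarb and Richtárik [5] and Zhao, Haskell and Tan [14] obtained dimension-free bounds whose dominant factor is roughly $\kappa^m$. Related estimates for safeguarded methods are given by Mannel [10] and Li [8]. Such arguments use only inequalities satisfied by each pair separately, and they lead to bounds exponential in $m$. They leave open whether the pairs that an algorithm actually produces can be so bad. For LMATR this suggests the following question.

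*Can the method make its own compact representation exponentially ill-conditioned, and does the answer depend on which kind of step is stored?*

**Content.** Both answers are affirmative. We consider strongly convex functions with a Lipschitz gradient, the standard scaling of the initial matrix, and exact solutions of (1.2). We introduce a number $\chi_k\ge\operatorname{cond}(B_k)$ and prove three results.

1. If $b_k$ of the stored steps are restricted and $\mu_1$ is the acceptance threshold, then
$$\chi_k\le\frac m\kappa\left(\frac{64m^4\kappa^4}{\mu_1}\right)^{b_k+1}$$
(Theorem 3.3). For $b_k=0$ this is polynomial in both $m$ and $\kappa$. We know of no earlier bound of this kind for this class of functions.

2. The number $\chi_k$ controls the rounding errors made in evaluating $H_kv$ and $v^TB_kv$ from given pairs, even if the steps are linearly dependent (Theorem 3.5).

3. For $m\ge3$, large $\kappa$ and the parameter values of [1], there are runs of LMATR in the plane with $\operatorname{cond}(B_k)\ge(\kappa/C_0)^{\lfloor m/2\rfloor}$ for arbitrarily many consecutive iterations, where $C_0$ is an absolute constant. Each of these iterations solves $\Omega(m\log\kappa)$ subproblems, and the run ends with an exponentially small Cholesky pivot (Theorem 4.2).

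The first result rests on an identity that expresses $y_i$ through two consecutive gradients. Along accepted full steps, it turns the usual multiplicative growth estimate into an additive one.

Section 2 describes the algorithm and a least-squares form of its representation. Section 3 contains the upper bounds. The worst-case run is constructed in Section 4, and Section 5 gives some conclusions.

## 2. The algorithm and its small matrices: motivation and structure

In this section we fix the version of LMATR to be studied and define the quantity that governs its conditioning.

At iteration $k$, let $\ell=\min\{k,m\}$ and $a=k-\ell$, so that the stored pairs have indices $a,\dots,k-1$. Put $\theta_i=s_i^Ty_i$, assumed positive. Starting from $B_{k,a}=\sigma_kI$, define

$$B_{k,i+1}=B_{k,i}-\frac{B_{k,i}s_is_i^TB_{k,i}}{s_i^TB_{k,i}s_i}+\frac{y_iy_i^T}{\theta_i},\qquad a\le i<k. \tag{2.1}$$

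The inverses satisfy

$$H_{k,i+1}=V_i^TH_{k,i}V_i+\frac{s_is_i^T}{\theta_i},\qquad V_i=I-\frac{y_is_i^T}{\theta_i}. \tag{2.2}$$

The matrices used by the method are $B_k=B_{k,k}$ and $H_k=H_{k,k}$. The scalar $\sigma_k>0$ is left free in [1], whose implementation follows L-BFGS-B [15]. We take the standard choice of that code,

$$\sigma_k=\|y_{k-1}\|^2/\theta_{k-1},\qquad k\ge1. \tag{2.3}$$

Let $S=[s_a,\dots,s_{k-1}]$ and $Y=[y_a,\dots,y_{k-1}]$. Split $S^TY=L+R$, with $L$ strictly lower triangular and $R$ upper triangular, and put $D=\operatorname{diag}(\theta_i)$. Let $J$ be the lower triangular Cholesky factor of

$$T_k=\sigma_kS^TS+LD^{-1}L^T=JJ^T. \tag{2.4}$$

The two evaluation schemes of [1] are as follows. In the first one, the sign of $Yw$ is corrected to agree with [3].

**Scheme 1: Calculation of $H_kv$**

*Step 1.* Solve $Rw=S^Tv$.

*Step 2.* Solve $R^T\gamma=(D+\sigma_k^{-1}Y^TY)w-\sigma_k^{-1}Y^Tv$.

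*Step 3.* Return $\sigma_k^{-1}(v-Yw)+S\gamma$.

**Scheme 2: Calculation of $v^TB_kv$**

*Step 1.* Compute $t_1=D^{-1/2}Y^Tv$.

*Step 2.* Solve $Jt_2=\sigma_kS^Tv+LD^{-1/2}t_1$.

*Step 3.* Return $\sigma_kv^Tv+t_1^Tt_1-t_2^Tt_2$.

For $q_k=-H_kg_k$, the quantity $-g_k^Tq_k\|q_k\|/(q_k^TB_kq_k)$ that defines the radius in [1] equals $\|q_k\|$. The method therefore has the following form.

**Algorithm 1: LMATR**

Choose $x_0$, $\sigma_0>0$, $0<c<1<c_1$ and $0<\mu_1\le\mu_2<1$. For $k=0,1,\dots$, while $g_k\ne0$:

*Step 1.* If $k=0$, set $\bar\Delta_0=\|g_0\|$. Otherwise set $\bar\Delta_k=c_1\|q_k\|$ if $\rho_{k-1}\ge\mu_2$, and $\bar\Delta_k=\|q_k\|$ if not.

*Step 2.* For $p=0,1,\dots$, compute the exact solution $d$ of (1.2) with $\Delta=c^p\bar\Delta_k$, until
$$\rho=\frac{f_k-f(x_k+d)}{-\varphi_k(d)}\ge\mu_1.$$

*Step 3.* Set $p_k=p$, $\rho_k=\rho$ and $x_{k+1}=x_k+d$, and update the stored pairs.

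We call $s_k$ *full* if $s_k=q_k$ and *restricted* otherwise. The number of restricted steps among $s_a,\dots,s_{k-1}$ is denoted by $b_k$. For $k\ge1$, define

$$M_k=\sigma_k+\sum_{i=a}^{k-1}\frac{\|y_i\|^2}{\theta_i},\qquad h_k=\max_{a\le i\le k}\|H_{k,i}\|,\qquad \chi_k=M_kh_k. \tag{2.5}$$

By (2.1) and (2.2),

$$\|B_{k,i}\|\le M_k,\qquad \|s_i\|^2/\theta_i\le h_k,\qquad \sigma_k^{-1}\le h_k. \tag{2.6}$$

In particular, $\operatorname{cond}(B_k)\le\chi_k$.

To connect $\chi_k$ with the small matrices, we iterate the classical variational formula for a Schur complement. Write $\|w\|_A=(w^TAw)^{1/2}$ and $|t|_S=\sum_i|t_i|\,\|s_i\|$. For $z\in\mathbb R^n$ and $t=(t_a,\dots,t_{k-1})$, put $z_a=z$, $z_{i+1}=z_i+t_is_i$ and

$$Q(z,t)=\sigma_k\|z\|^2+\sum_{i=a}^{k-1}\frac{(y_i^Tz_{i+1})^2}{\theta_i}=\sigma_k\|z\|^2+\|Y^Tz+R^Tt\|_{D^{-1}}^2 .$$

**Lemma 2.1.** *Suppose that $\sigma_k>0$ and all $\theta_i>0$. Then $v^TB_kv=\min\{Q(z,t):z_k=v\}$, and*

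$$\|z_i\|^2\le h_kQ(z,t)\quad(a\le i\le k),\qquad |t|_S\le2\ell\sqrt{h_kQ(z,t)}. \tag{2.7}$$

*For $v\neq0$, the symmetric matrix*

$$G=\begin{bmatrix}T_k&\sigma_kS^Tv+LD^{-1}Y^Tv\\ *&\sigma_kv^Tv+\|Y^Tv\|_{D^{-1}}^2\end{bmatrix}$$

*is positive definite, and its last Cholesky pivot is $v^TB_kv$. The last pivot of $T_k$ is $s_{k-1}^TB_{k,k-1}s_{k-1}$.*

*Proof.* Formula (2.1) says that

$$v^TB_{k,i+1}v=\min_{\tau\in\mathbb R}\,(v-\tau s_i)^TB_{k,i}(v-\tau s_i)+(y_i^Tv)^2/\theta_i .$$

Induction gives the first assertion, and also $z_i^TB_{k,i}z_i\le Q(z,t)$ for every $i$. This proves (2.7), because $t_is_i=z_{i+1}-z_i$.

For $x=(t,\alpha)\in\mathbb R^{\ell+1}$, the splitting $S^TY=L+R$ gives

$$x^TGx=\sigma_k\|St+\alpha v\|^2+\|L^Tt+\alpha Y^Tv\|_{D^{-1}}^2=Q(St+\alpha v,-t), \tag{2.8}$$

and here $z_k=\alpha v$. By (2.7), $G$ is positive definite. Its last pivot is the minimum of (2.8) subject to $\alpha=1$, which is $v^TB_kv$. Finally, $T_k$ is the matrix $G$ formed from the first $\ell-1$ pairs with $v=s_{k-1}$. $\square$

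## 3. Conditioning and rounding error analysis

We first bound $\chi_k$ along runs of Algorithm 1 and then show that it controls the accuracy of Schemes 1 and 2. The first part uses the following assumptions.

**(H1)** The function $f$ is $\lambda$-strongly convex and its gradient is $\Lambda$-Lipschitz. We put $\kappa=\Lambda/\lambda$.

**(H2)** The scaling is given by (2.3), and $\sigma_0\in[\lambda,\Lambda]$.

**Remark 3.1.** Assumption (H1) gives $\|s_i\|^2/\theta_i\le1/\lambda$ and $\lambda\le\|y_i\|^2/\theta_i\le\Lambda$. Hence, with $\bar M=(m+1)\Lambda$,

$$M_k\le\bar M,\qquad H_{k,i}\succeq I/\bar M,\qquad \|H_{k,i}\|\ge1/\Lambda. \tag{3.1}$$

The last inequality holds because $H_{k,i}$ either equals $\sigma_k^{-1}I$ or maps $y_{i-1}$ to $s_{i-1}$. The projection $V_i$ has norm at most $\|s_i\|\|y_i\|/\theta_i$. We thus obtain the usual multiplicative estimate, compare [5, 14]:

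$$\|H_{k,i+1}\|\le\frac{\sigma_{i+1}\|H_{k,i}\|+1}{\lambda}\le2\kappa\|H_{k,i}\|. \tag{3.2}$$

The next lemma shows that an entire block of full steps costs only one polynomial factor.

**Lemma 3.2.** *Suppose that (H1) and (H2) hold and that $\{x_k\}$ is generated by Algorithm 1. If $a\le j\le e\le k-1$ and the steps $s_j,\dots,s_e$ are full, then*

$$\|H_{k,e}\|\le\frac{16m^4\kappa^2}{\mu_1}\,\|H_{k,j}\|.$$

*Proof.* Put $\eta=\|H_{k,j}\|$ and $\pi_i=-g_i^Ts_i$, and abbreviate $\|\cdot\|_{H_{k,i}}$ to $\|\cdot\|_i$.

We first compare $H_{k,i}$ with the matrix $H_i$ that produced $s_i$, for $j\le i\le e$. The memory of iteration $i$ begins no later than index $j$, so $H_{i,j}$ is defined. By (3.1),

$$H_{k,j}\preceq\bar M\eta\,H_{i,j},\qquad \bar M\eta\ge1.$$

An inequality $H\preceq\alpha H'$ with $\alpha\ge1$ is preserved when the same update (2.2) is applied to $H$ and $H'$. Applying the updates $j,\dots,i-1$ gives $H_{k,i}\preceq\bar M\eta H_i$. Since $s_i$ is full, $\pi_i=g_i^TH_ig_i$, and therefore

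$$\|g_i\|_i^2\le\bar M\eta\,\pi_i,\qquad j\le i\le e. \tag{3.3}$$

Now let $j\le i<e$. From $V_iy_i=0$ we obtain the identity

$$V_ig_{i+1}=V_ig_i=g_i+\frac{\pi_i}{\theta_i}\,y_i. \tag{3.4}$$

By (2.2), $\|V_ig_{i+1}\|_i\le\|g_{i+1}\|_{i+1}$. Thus (3.3) and (3.4) imply

$$\frac{\|y_i\|_i}{\theta_i}\le\sqrt{\bar M\eta}\;\frac{\sqrt{\pi_i}+\sqrt{\pi_{i+1}}}{\pi_i}. \tag{3.5}$$

Both steps were accepted. For $s_i$, strong convexity gives

$$0\ge f_{i+1}-f_i\ge-\pi_i+\tfrac\lambda2\|s_i\|^2,$$

so $\|s_i\|^2\le2\pi_i/\lambda$. The predicted reduction of the full step $s_{i+1}$ is $\pi_{i+1}/2$, so

$$\frac{\mu_1\pi_{i+1}}2\le f_i-\min f\le\frac{\|g_i\|^2}{2\lambda}\le\frac{\bar M\pi_i}{2\lambda}.$$

Put $K=\bar M/(\lambda\sqrt{\mu_1})=(m+1)\kappa/\sqrt{\mu_1}$. Substituting the last two estimates into (3.5) gives

$$\frac{\|s_i\|\,\|y_i\|_i}{\theta_i}\le\sqrt{\frac{2\bar M\eta}{\lambda}}\left(1+\sqrt{\frac{\bar M}{\mu_1\lambda}}\right)\le2\sqrt2\,K\sqrt\eta .$$

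Moreover, $\lambda^{-1/2}\le\sqrt{\kappa\eta}\le K\sqrt\eta$. For every unit vector $z$, formula (2.2) now yields

$$\|z\|_{i+1}\le\|z\|_i+\frac{\|s_i\|\,\|y_i\|_i}{\theta_i}+\frac{\|s_i\|}{\sqrt{\theta_i}}\le\|z\|_i+4K\sqrt\eta .$$

Summing at most $m-1$ such inequalities, we find

$$\|z\|_e\le\bigl(1+4(m-1)K\bigr)\sqrt\eta\le4m^2\kappa\sqrt{\eta/\mu_1}.\qquad\square$$

We can now establish the main upper bound.

**Theorem 3.3.** *Suppose that (H1) and (H2) hold and that $\{x_k\}$ is generated by Algorithm 1. Then, for every $k\ge1$,*

$$\operatorname{cond}(B_k)\le\chi_k\le\bar Mh_k\le\min\left\{\frac m\kappa\left(\frac{64m^4\kappa^4}{\mu_1}\right)^{b_k+1},\ (m+1)(2\kappa)^m\right\}. \tag{3.6}$$

*The number of rejected trials satisfies*

$$p_k\le1+\log_{1/c}\frac{c_1\bar Mh_k}{1-\mu_1}. \tag{3.7}$$

*Proof.* The stored full steps form at most $b_k+1$ maximal blocks. For a block $s_j,\dots,s_e$, Lemma 3.2 covers the updates $j,\dots,e-1$, and also every initial segment of them.

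If an update $i\le k-2$ is not covered in this way, then $s_i$ or $s_{i+1}$ is restricted. There are at most $2b_k$ such updates, and we apply (3.2) to each. Consequently $\|H_{k,i}\|\le\Gamma/\sigma_k$ for $a\le i\le k-1$, where

$$\Gamma=(2\kappa)^{2b_k}\left(16m^4\kappa^2/\mu_1\right)^{b_k+1}.$$

By (3.2) alone, the same holds with $\Gamma=(2\kappa)^{m-1}$.

For the last update, the first inequality in (3.2) gives $\|H_k\|\le(\Gamma+1)/\lambda$. Hence $h_k\le2\Gamma/\lambda$ and $\bar Mh_k\le2(m+1)\kappa\Gamma$. The two values of $\Gamma$ give (3.6).

Next, consider a trial with radius $\Delta\le(1-\mu_1)\|g_k\|/\bar M$. Comparison with the point $-\Delta g_k/\|g_k\|$ shows that its predicted reduction is at least $\Delta\|g_k\|/2$. The predicted reduction exceeds the actual one by at most

$$\Lambda\Delta^2/2\le(1-\mu_1)\Delta\|g_k\|/2,$$

so the trial is accepted. Since $\bar\Delta_k\le c_1h_k\|g_k\|$, inequality (3.7) follows. $\square$

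**Remark 3.4.** The proof of (3.6) does not use how the restricted steps are generated. It therefore also applies to line search L-BFGS with Armijo constant $\mu_1/2$, where $b_k$ counts the stored steps whose step size differs from one.

If $f$ is quadratic with Hessian $A$, restricted steps are harmless, by an argument going back to Fletcher [4]. Indeed, (2.2) leaves $A^{-1}$ fixed, so $H_{k,i}\preceq\kappa A^{-1}$ and $\chi_k\le(m+1)\kappa^2$.

We turn to rounding errors, for which (H1) and (H2) are not needed. We use the standard model of floating-point arithmetic with unit roundoff $u$, without underflow or overflow. The following facts hold for order $N$ when $Nu$ is small [6, Section 3.1 and Theorems 8.5, 10.5 and 10.7].

- A computed inner product $x^Ty$ has error $O(Nu)\|x\|\|y\|$.
- The computed solution of a triangular system is exact for a matrix whose entries are perturbed by relative amounts $O(Nu)$.
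- Cholesky's method runs to completion on a positive definite matrix $A$ if, after scaling to unit diagonal, its smallest eigenvalue exceeds a fixed multiple of $N^2u$. The computed factor is then exact for $A+E$, where $|E_{ij}|\le O(Nu)\sqrt{A_{ii}A_{jj}}$.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $S$, $Y$, $\sigma_k>0$ and $v\ne0$ be floating-point data with all $\theta_i>0$, and put*

$$\epsilon=(n+\ell)u,\qquad \eta_1=\ell\epsilon\sqrt{\chi_kM_k/\sigma_k},\qquad \eta_2=\ell^2\epsilon\chi_k .$$

*Suppose that all quantities, including the small matrices, are computed in floating-point arithmetic.*

*(i) If $\eta_1\le1/C$, then Scheme 1 returns a vector $\tilde q$ with $\|\tilde q-H_kv\|_{B_k}\le C\eta_1\|H_kv\|_{B_k}$.*

*(ii) If $\eta_2\le1/C$, then the factorization (2.4) runs to completion, and Scheme 2 returns $v^TB_kv$ with relative error at most $C\eta_2$.*

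*Proof.* We drop the index $k$ and mark computed quantities by a tilde. By (2.6), $\|s_i\|\|y_i\|\le\sqrt\chi\,\theta_i$. In both cases, therefore,

$$\tilde\theta_i=\theta_i\bigl(1+O(\epsilon\sqrt\chi)\bigr)>0. \tag{3.8}$$

(i) The estimates below are homogeneous in $v$, so assume $v^THv=1$. Put $z=(v-Yw)/\sigma$. The exact scheme gives $Y^Tz+R^T\gamma=Dw$ and

$$1=v^THv=\sigma\|z\|^2+\|w\|_D^2=Q(z,\gamma).$$

By (2.6) and (2.7),

$$\|v\|\le\sqrt M,\qquad\|w\|_D\le1,\qquad|\gamma|_S\le2\ell\sqrt h. \tag{3.9}$$

We also have $\sum_i|w_i|\|y_i\|\le\sqrt M\|w\|_D$, for every vector $w$.

Define $z'=(v-Y\tilde w)/\sigma$ in exact arithmetic, and set

$$A_1=\|v\|+\sqrt M\|\tilde w\|_D,\qquad A_2=|\tilde\gamma|_S+A_1/\sigma+\sqrt h\,\|\tilde w\|_D .$$

The error bounds for inner products and triangular systems give

$$R\tilde w=S^Tv+e,\qquad Y^Tz'+R^T\tilde\gamma=D\tilde w+e',\qquad \tilde q=z'+S\tilde\gamma+e'',$$

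where

$$|e_i|\le O(\epsilon)\|s_i\|A_1,\qquad |e_i'|\le O(\epsilon)\|y_i\|A_2,\qquad\|e''\|\le O(\epsilon)A_2 .$$

The last term of $A_2$ accounts for the errors in $\tilde\theta_i$.

Let $\xi=\tilde w-w=R^{-1}e$ and $t=R^{-T}D\xi$. Then $\|\xi\|_D^2=t^Te$ and $Q(0,t)=\|\xi\|_D^2$, so (2.7) yields

$$\|\xi\|_D\le O(\ell\epsilon)\sqrt h\,A_1 .$$

Since $A_1\le\sqrt M(2+\|\xi\|_D)$ and $\ell\epsilon\sqrt\chi\le\eta_1$ is small, it follows that

$$A_1\le3\sqrt M,\qquad\|\xi\|_D=O(\ell\epsilon\sqrt\chi),\qquad\sqrt\sigma\,\|z'-z\|=O(\eta_1).$$

Hence $\sqrt{Q(z',\tilde\gamma)}\le2+O(\epsilon)\sqrt MA_2$. Using (2.7) again,

$$A_2\le6\ell\sqrt h+3\sqrt M/\sigma+O(\eta_1)A_2,$$

and so $A_2=O(\ell\sqrt h+\sqrt M/\sigma)$.

Finally, take any $\bar v$ with $\bar v^TH\bar v=1$, and let $\bar w,\bar\gamma$ be its exact vectors in Scheme 1. Since $S^T\bar v=R\bar w$,

$$\begin{aligned}\bar v^T(\tilde q-Hv)&=\bigl[(D+\sigma^{-1}Y^TY)\bar w-\sigma^{-1}Y^T\bar v\bigr]^T\xi+\bar w^Te'+\bar v^Te''\\&=\bar\gamma^Te+\bar w^Te'+\bar v^Te''.\end{aligned}$$

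By (3.9) for $\bar v$, the absolute value of this expression is at most $O(\epsilon)(\ell\sqrt\chi+M/\sigma)$. This is $O(\eta_1)$, because $1\le M/\sigma\le\chi$. Taking the supremum over $\bar v$ proves (i).

(ii) The factorization (2.4), followed by Scheme 2, is Cholesky's method applied to the matrix $G$ of Lemma 2.1, with the last square root omitted. Let $r_i$ be the norms of the columns of $[S,v]$. By (2.7) and (2.8),

$$|x_i|\,r_i\le2\sqrt{h\,x^TGx}\qquad\text{for all $x$ and $i$}. \tag{3.10}$$

Consequently,

$$|E_{ij}|\le O(\epsilon)Mr_ir_j\ \text{ for all }i,j\quad\Longrightarrow\quad|x^TEx|\le O(\eta_2)\,x^TGx. \tag{3.11}$$

By (2.8) and (3.8), replacing $\theta_i$ by $\tilde\theta_i$ in $D$ changes the form $x^TGx$ by a relative amount $O(\eta_2)$. All other errors made in forming $G$ satisfy the hypothesis of (3.11). Thus the computed matrix satisfies $\tilde G\succeq G/2$ and $\tilde G_{ii}\le3Mr_i^2$.

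By (3.10), the smallest eigenvalue of $\tilde G$ after scaling to unit diagonal is at least $1/(48\ell\chi)$. Since $\ell^3u\chi\le\eta_2$, Cholesky's method runs to completion. Its backward error again satisfies the hypothesis of (3.11).

Up to a relative error $O(u)$, the returned value is therefore the last pivot of a matrix lying between $(1-O(\eta_2))G$ and $(1+O(\eta_2))G$. The last pivot is the minimum of the quadratic form over vectors with last coordinate one, so (ii) follows. $\square$

## 4. A worst-case run

In this section we show that restricted steps do produce exponential growth on runs of Algorithm 1. We use $\sigma_0=1$ and the parameter values from the experiments in [1],

$$c=0.2,\qquad c_1=1.55,\qquad\mu_1=0.05,\qquad\mu_2=0.9. \tag{4.1}$$

The run alternates two kinds of steps. Along the odd steps the function is almost linear, while the even steps shrink and turn the gradient. A single convex penalty causes all longer trials to be rejected. We first describe the trial steps of a nearly singular model.

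**Lemma 4.1.** *Let $B$ be a positive definite matrix of order two, with eigenvalues $\beta_1\le1/20$ and $\beta_2$, where $1/4\le\beta_2-\beta_1\le101$. Let $g\ne0$, and suppose that a unit eigenvector $z$ for $\beta_1$ makes an angle $\psi\le32^\circ$ with $-g$. Then*

$$\|B^{-1}g\|\ge0.8\|g\|/\beta_1\ge16\|g\|,$$

*and every solution $d$ of (1.2) with data $B,g$ lies in the sector between $z$ and $-g$. If $\|g\|/40\le\|d\|\le2\|g\|$, then $d$ makes an angle of at least $\psi/600$ with each side of this sector.*

*Proof.* The first assertion follows by taking the component along $z$.

We have $d=-(B+\zeta I)^{-1}g$ for some $\zeta\ge0$. The angle $\alpha$ from $z$ to $d$ therefore satisfies

$$\tan\alpha=\frac{\beta_1+\zeta}{\beta_2+\zeta}\tan\psi ,$$

which gives the second assertion.

Moreover, $\|g\|\cos\psi\le(\beta_1+\zeta)\|d\|\le\|g\|$. Under the last hypothesis, $\beta_1+\zeta\in[0.4,40]$, so the fraction above lies in $[1/300,160/161]$. The derivative of the tangent lies in $[1,2]$ on $[0,32^\circ]$. Hence both $\alpha$ and $\psi-\alpha$ are at least $\psi/600$. $\square$

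**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $m\ge3$ and $\kappa\ge C_0$, and let $N\ge3$ be odd. Then there are $f\in C^\infty(\mathbb R^n)$ and $x_0$ such that (H1) and (H2) hold with this $\kappa$ and $\sigma_0=1$, and Algorithm 1 with (4.1) behaves as follows.*

*(i) The steps $s_0,s_1$ are full and $s_2,\dots,s_N$ are restricted. For $2\le k\le N$,*

$$\min\{\operatorname{cond}(B_k),\,5^{p_k}\}\ge(\kappa/C_0)^{\lfloor\min\{k,m\}/2\rfloor}.$$

*(ii) The last pivot of $T_{N+1}$ is at most $\varepsilon\,\sigma_{N+1}s_N^Ts_N$, where*

$$\varepsilon=(C_0/\kappa)^{\lfloor\min\{N,m-1\}/2\rfloor}.$$

*In particular, $T_{N+1}$ ceases to be positive definite if the single stored number $s_N^Ts_N$ is multiplied by $1-\varepsilon$.*

*Proof.* It suffices to treat $n=2$. For larger $n$, add half the squared norm of the other variables and start them at zero.

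Put $\Lambda=4001$, $\lambda=\Lambda/\kappa$ and $\omega=\sqrt{2\lambda}$. We first fix a small absolute constant $r>0$ and then take $\omega$ sufficiently small. The constants in $O(\cdot)$ do not depend on $r$, $\omega$, $m$, $N$ or $k$. We write $\hat v=v/\|v\|$ and $e(\alpha)=(\cos\alpha,\sin\alpha)^T$, and we let $n_k$ be a unit vector orthogonal to $s_k$.

*Step 1: the data.* Start with $x_0=0$, $f_0=0$ and $g_0=-e(30^\circ)$. The data up to index $k$ determine the sequence of trial steps of iteration $k$. For $k\le N$, let $s_k$ be the first of them whose length is at most

$$2\|g_k\|\quad\text{if $k=0$ or $k$ is odd},\qquad \|g_k\|/8\quad\text{otherwise}. \tag{4.2}$$

Set $x_{k+1}=x_k+s_k$ and define the next gradient as follows.

- If $k$ is odd, let $y_k=\omega\|s_k\|\bigl(\omega\hat s_k+\sqrt{1-\omega^2}\,n_k\bigr)$. Then $\hat y_k^T\hat s_k=\omega$ and $\sigma_{k+1}=1$.
- If $k<N-1$ is even, let $g_{k+1}=-r\|g_k\|\,e\bigl((-1)^{k/2+1}30^\circ\bigr)$.
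- If $k=N-1$, obtain $-g_N$ by rotating $-rg_{N-1}$ through the angle $\arccos r$, towards and past the positive first axis. Then $g_N^Ty_{N-1}=0$.

In every case put

$$f_{k+1}=f_k+\tfrac12(g_k+g_{k+1})^Ts_k. \tag{4.3}$$

The first step is $s_0=-g_0$. Next,

$$B_1=\sigma_1(n_0n_0^T+\hat y_0\hat y_0^T)=I+O(r),$$

so $s_1=-H_1g_1$ is also full. Since $n_0^T\hat y_0\ne0$, the eigenvalues of $B_1$ are distinct. Its eigenvectors $\hat y_0\pm n_0$ have directions $75^\circ+O(r)$ and $-15^\circ+O(r)$, so $g_1$ is not an eigenvector.

The angle $\tau_0$ between $s_1$ and $-g_1$, measured in radians, is therefore positive. It depends only on $r$ and is $O(r)$, so we may assume that $600\tau_0\le29^\circ$. Put

$$\tau=\tau_0/2000,\qquad\delta=\omega^2/\tau^4,$$

and take $\omega$ so small that $\delta$ is also small compared with $\tau$.

*Step 2: geometric invariants.* We prove by induction that, for $1\le k\le N$:

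(a) $\|g_k\|/40\le\|s_k\|\le2\|g_k\|$ and $\|s_k\|\le\|s_{k-1}\|/3$. If $k$ is odd, then $\|s_k\|>0.4\|g_k\|$.

(b) Every trial step makes an angle with $-g_k$ of at most $31^\circ$ if $k$ is odd, and at most $32^\circ$ if $k$ is even.

(c) If $k<N$, then $|\hat y_{k-1}^T\hat s_k|\ge\tau$. If in addition $k$ is odd, the angle between $s_k$ and $-g_k$ is at least $\tau_0$.

For $k=1$ these follow from Step 1, where $\hat y_0^T\hat s_1=\frac12+O(r)$. Let $k\ge2$ and assume them for smaller indices.

For even $i<k$ we have $y_i=-g_i+O(r)\|g_i\|$. Hence (a) and (b), or $s_0=-g_0$ when $i=0$, give $\theta_i>0$ and $\sigma_{i+1}\in[1/3,50]$. The same conclusions hold for odd $i$ by construction.

In the plane, the first two terms of (2.1) form a multiple of $n_in_i^T$. Thus

$$B_{k,i+1}=\nu_{k,i}\,n_in_i^T+\sigma_{i+1}\hat y_i\hat y_i^T,\qquad \nu_{k,i}=\frac{\det B_{k,i}}{\hat s_i^TB_{k,i}\hat s_i}\le\|B_{k,i}\|. \tag{4.4}$$

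The determinant of this matrix is $\nu_{k,i}\sigma_{i+1}(\hat y_i^T\hat s_i)^2$. Consequently,

$$\nu_{k,a}=\sigma_k\le50,\qquad \nu_{k,i+1}\le\nu_{k,i}\frac{(\hat y_i^T\hat s_i)^2}{(\hat y_i^T\hat s_{i+1})^2}\quad(a\le i\le k-2).$$

By (c), the last fraction is at most $\omega^2/\tau^2$ for odd $i$ and at most $1/\tau^2$ for even $i$. If $j$ is the number of odd indices in $[a,i)$, it follows that

$$\nu_{k,i}\le50\delta^j\quad(i\text{ even}),\qquad\nu_{k,i}\le\min\{50\tau^{-2}\delta^j,\,100\}\quad(i\text{ odd}). \tag{4.5}$$

The bound $100$ follows from the inequality in (4.4) and the estimate for even indices.

Let $\beta_1\le\beta_2$ be the eigenvalues of $B_k$. Testing (4.4) on a unit vector orthogonal to $y_{k-1}$ gives

$$\beta_1\le\nu_{k,k-1}(\hat y_{k-1}^T\hat s_{k-1})^2\le50\,\delta^{\lfloor\ell/2\rfloor}. \tag{4.6}$$

We now locate the corresponding eigenvector $z$, with its sign chosen so that its angle $\psi$ with $-g_k$ is acute.

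- If $k$ is odd, then $B_k=\sigma_k\hat y_{k-1}\hat y_{k-1}^T+O(\delta)$, so $z^T\hat y_{k-1}=O(\delta)$. For $k<N$, the angle between $y_{k-1}$ and $-g_k$ is $60^\circ+O(r+\omega)$, and hence $\psi\in[29^\circ,31^\circ]$. For $k=N$, we have $\psi=O(\delta)$.
- If $k$ is even, then $B_k=(1+\nu_{k,k-1})n_{k-1}n_{k-1}^T+O(\omega)$. Hence $z=\hat s_{k-1}+O(\omega)$ and $z^T\hat y_{k-1}=O(\omega)$. Since $\hat g_k=\hat g_{k-1}+O(\omega)$, the induction hypothesis gives $\psi\in[\tau_0/2,32^\circ]$.

In each case Lemma 4.1 applies, and it proves (b). It also gives $\|q_k\|\ge16\|g_k\|$, so $s_k$ is restricted.

Successive trial lengths differ by a factor of at most five. Therefore $\|s_k\|$ exceeds one fifth of the threshold (4.2). Since $\|g_k\|/\|g_{k-1}\|$ equals $r$ for odd $k$ and $1+O(\omega)$ for even $k$, this proves (a).

For $k<N$, the last assertion of Lemma 4.1 gives

$$|\hat y_{k-1}^T\hat s_k|\ge\sin(\tau_0/1200)-O(\omega+\delta)\ge\tau .$$

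For odd $k<N$, it also shows that the angle between $s_k$ and $-g_k$ is at least $29^\circ/600\ge\tau_0$. This proves (c) and completes the induction.

We record two consequences. Every trial step $d$ makes an angle of at most $63^\circ$ with $e_1=e(0)$, including at $k=N$, where $-\hat g_N=e(\pm60^\circ)+O(r+\omega)$ and $\psi=O(\delta)$. Also, every trial preceding $s_k$ is at least five times as long as $s_k$. Thus

$$e_1^Td\ge0.4\|d\|\ \text{ for all trials},\qquad\|d\|\ge5\|s_k\|\ge\|g_k\|/8\ \text{ for trials preceding }s_k. \tag{4.7}$$

*Step 3: interpolation inequalities.* For distinct $i,j\in\{0,\dots,N+1\}$, put $E_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. We claim that

$$E_{ij}>0,\qquad\lambda\|x_i-x_j\|^2\le E_{ij},\qquad\|g_i-g_j\|^2\le800E_{ij}. \tag{4.8}$$

If $\{i,j\}=\{k,k+1\}$ with $k$ odd, then (4.3) gives

$$E_{ij}=\theta_k/2=\lambda\|s_k\|^2=\|y_k\|^2/2,$$

which proves the claim for these pairs.

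For any other pair $i<j$, let $k$ be the even member of $\{i,i+1\}$. Then $j>k$. The claim is homogeneous, so rescale the data to have $\|g_k\|=1$. By (a),

$$g_j=O(r),\qquad x_j=x_{k+1}+O(r),\qquad f_j=f_{k+1}+O(r).$$

Put $\pi_k=-g_k^Ts_k$. Then $\pi_k\ge1/50$ and $f_k-f_{k+1}=\pi_k/2+O(r)$. We also have $f_i\ge f_k$, and the affine functions $f_i+g_i^T(x-x_i)$ and $f_k+g_k^T(x-x_k)$ differ by $O(\omega)$ at $x_j$. It follows that

$$E_{ij}\ge\pi_k/2-O(r),\qquad E_{ji}=\pi_k/2+O(r+\omega).$$

Both numbers are at least $1/200$, while $\|x_i-x_j\|\le4$ and $\|g_i-g_j\|\le2$. This proves (4.8).

*Step 4: the objective.* We use a strict form of the smooth convex interpolation argument of Taylor, Hendrickx and Glineur [13]. Put

$$f_i'=f_i-\tfrac\lambda2\|x_i\|^2,\qquad g_i'=g_i-\lambda x_i,\qquad K=2000.$$

By (4.8), $\|g_i'-g_j'\|^2\le1602E_{ij}$. Hence, for $i\neq j$,

$$f_i'-f_j'-g_j'^T(x_i-x_j)\ge\frac{E_{ij}}2>\frac{\|g_i'-g_j'\|^2}{2K}. \tag{4.9}$$

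Define

$$P(z)=\max_j\Bigl\{f_j'+g_j'^T(z-x_j)+\frac{\|g_j'\|^2}{2K}\Bigr\},\qquad F_0(x)=\min_z\Bigl\{P(z)+\frac K2\|x-z\|^2\Bigr\}.$$

The Moreau envelope $F_0$ is convex and has a $K$-Lipschitz gradient. By (4.9), only the $i$-th piece of $P$ is active near $x_i-g_i'/K$. Therefore $F_0(x)=f_i'+g_i'^T(x-x_i)$ near $x_i$.

Next, let

$$F_1(x)=\frac K2\max\bigl\{0,\ e_1^T(x-x_{N+1})-\|s_N\|/2\bigr\}^2 .$$

By (4.7), $F_1$ vanishes near every $x_i$. Let $F$ be the convolution of $F_0+F_1$ with a smooth, even probability density of sufficiently small support. Then $F$ is smooth and convex, has a $2K$-Lipschitz gradient, and equals $F_0$ near each $x_i$. Jensen's inequality gives $F\ge F_0+F_1$.

The function $f=F+\frac\lambda2\|\cdot\|^2$ satisfies (H1) and takes the prescribed values and gradients at all $x_i$.

*Step 5: the acceptance tests.* By (4.3), (a) and (b), we have $f_k-f_{k+1}\ge-g_k^Ts_k/3$. The predicted reduction is at most $-g_k^Ts_k$. Hence $s_k$ passes the test, with $\rho_k\ge1/3$.

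Let $d$ be an earlier trial of the same iteration. By (a), $\sum_{i=k}^N\|s_i\|+\|s_N\|/2\le1.5\|s_k\|$. Thus (4.7) gives

$$e_1^T(x_k+d-x_{N+1})-\|s_N\|/2\ge0.4\|d\|-1.5\|s_k\|\ge0.1\|d\|.$$

Using the convexity of $F_0+\frac\lambda2\|\cdot\|^2$, we obtain

$$f(x_k+d)\ge f_k-\|g_k\|\|d\|+10\|d\|^2\ge f_k+2\|d\|^2 ,$$

so $d$ is rejected. Algorithm 1 therefore generates exactly the constructed data.

*Step 6: the estimates.* Choose $C_0\ge400\Lambda/\tau^4$ so large that $\kappa\ge C_0$ makes $\omega$ as small as required above. Then $200\delta\le C_0/\kappa$.

For $2\le k\le N$, we have

$$\operatorname{cond}(B_k)\ge\frac1{4\beta_1},\qquad5^{p_k}\ge\frac{\|q_k\|}{\|s_k\|}\ge\frac{0.4}{\beta_1}.$$

Together with (4.6), these inequalities prove (i).

For (ii), put $j=\lfloor\min\{N,m-1\}/2\rfloor\ge1$. The estimate (4.5) for $i=N-1$ uses (c) only up to index $N-1$. It therefore gives

$$\nu_{N,N-1}\le50\delta^j,\qquad\nu_{N+1,N-1}\le50\delta^j .$$

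Since $g_N^Ty_{N-1}=0$, formula (4.4) yields $\hat g_N^TB_N\hat g_N\le50\delta^j$. The step $s_N$ lies between $-g_N$ and the eigenvector $z$, so its Rayleigh quotient is no larger. Using (4.4) once more,

$$\hat s_N^TB_{N+1,N}\hat s_N\le\nu_{N+1,N-1}+\hat s_N^TB_N\hat s_N\le100\delta^j\le\varepsilon .$$

Lemma 2.1 and $\sigma_{N+1}=1$ give the bound on the pivot. The stored number $s_N^Ts_N$ occurs only in the last diagonal entry of $T_{N+1}$, so the stated perturbation makes this pivot nonpositive. $\square$

The upper and lower bounds agree on the logarithmic scale.

**Corollary 4.3.** *Let $n\ge2$, $m\ge3$ and $\kappa\ge C_0^2$. Consider all iterations $k\ge1$ of all runs of Algorithm 1 that satisfy (H1), (H2) and (4.1).*

*(i) The suprema of $\log\operatorname{cond}(B_k)$, $\log\chi_k$ and $p_k$ are each $\Theta(m\log\kappa)$.*

*(ii) If also $\kappa\ge m$ and $0\le b\le m$, their suprema over the iterations with $b_k=b$ are each $\Theta((b+1)\log\kappa)$.*

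*The implied constants are absolute.*

*Proof.* The upper bounds follow from Theorem 3.3. For the lower bounds, note that $\kappa/C_0\ge\sqrt\kappa$, and apply Theorem 4.2 with an odd $N\ge m+2$. For (i), take $k=m$. For (ii), take $k=b+2$. Then $b_k=b$ and $\lfloor\min\{b+2,m\}/2\rfloor\ge(b+1)/4$. $\square$

## 5. Concluding remarks

For strongly convex objectives and the standard scaling, the worst-case conditioning of LMATR is exponential in the number of restricted steps in its memory. When that number is fixed, it is only polynomial in the memory size. The same count governs the worst-case number of subproblems in an iteration and bounds the precision needed by the compact schemes.

This suggests a safeguard. Lemma 3.2 uses only that the memory contains at most $m$ consecutive pairs and that its first index never decreases. Hence (3.6) remains valid if the oldest pairs are discarded until at most $b$ restricted steps remain. For fixed $b\ge1$, this gives a polynomial bound at every iteration.

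The analysis has several limits. The exponents in (3.6) are not claimed to be optimal. Theorems 3.3 and 4.2 concern runs in exact arithmetic, and Theorem 3.5 concerns one evaluation from given pairs. Theorem 4.2(ii) exhibits a small destructive perturbation, but does not assert that a particular rounding rule produces it. Finally, the lower bound uses exact solutions of (1.2), and we have not proved it for the Steihaug–Toint solver used in the experiments of [1].
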